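# Extracting Mechanisms from Dependent Heterogeneous Effects: Minimax Mediation Analysis for Every Group Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variation in treatment effects across groups can identify a mediation effect even when the mediator is confounded. Existing results need the effect of the mediator on the outcome to be independent of, or parametrically related to, the effect of the treatment on the mediator. We remove this requirement, provided that direct effects are mean independent of effects on the mediator and that some groups have effects on the mediator near zero. For $K$ groups of $n$ units, we characterize the minimax error for the average mediation effect under any prescribed rate of polynomial approximation of the dependence. If mediator effects are merely bounded, the error has exact order $K^{-1/3}+(n\ell)^{-1/2}+n^{-1}$, where $\ell=\log(e+Kn^{-3/2})$. If the treatment moves the mediator in one direction, it has exact order $K^{-1/3}+(n\ell^3)^{-1/2}+n^{-2}$. The estimator is a weighted polynomial regression that needs no knowledge of the noise distribution. It gives normal inference with groups much smaller than their number.

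## 1 Introduction

"What if the mediator matters most in the places where the treatment moves it most?" This question confronts anyone who studies a mechanism by comparing groups. Fu (2024) writes the total effect in group $k$ as $\tau_k=\delta_k+\beta_k\gamma_k$. Here $\delta_k$ is the direct effect, $\gamma_k$ is the effect on the mediator, and $\beta_k$ is the effect of the mediator.

Proposition 1 of that paper shows that regressing $\tau_k$ on $\gamma_k$ recovers the average mediation effect if $\mathrm{Cov}(\gamma_k,\delta_k)=0$ and $\beta_k$ is constant or independent of $\gamma_k$. Its Proposition 2 gives asymptotic normality with estimated effects if $\beta_k$ is constant and the group sizes satisfy $\sum_k 1/n_k\to0$. For $K$ groups of size $n$, this means $n\gg K$.

Two lines of work relax these conditions. The first is *noise correction*. Kolesár et al. (2015) treat many invalid instruments under a similar zero-correlation condition. De Chaisemartin and Deeb (2026) obtain root-$K$ inference for the regression with two units per arm in each group. This settles the question of group size for the linear model, but their causal interpretation still requires direct and mediator effects to be independent of $\gamma_k$. Yap (2025) allows weak instruments and heterogeneous effects, with a reweighted average effect as the target.

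The second is *parametric modeling of the dependence*. Reardon et al. (2014) let the mean of $\beta_k$ be linear in $\gamma_k$ and exclude direct effects. Wang et al. (2020) fit a polynomial dose-response function across experiments. Remark 2 of Fu (2024) suggests approximating the dependence by a polynomial, without a result on its accuracy.

This paper leaves the dependence unrestricted. Section 3 gives one estimator that is root-$K$ consistent under independence with groups of size two, and remains consistent under arbitrary bounded dependence when $n\to\infty$ at any speed. Section 4 explains the construction. Section 5 contains the main theorem, which bounds the minimax error from above and below for all $K$, all $n$ and all levels of smoothness, followed by a central limit theorem. Section 6 evaluates the bounds. The table compares sufficient group sizes for normal inference.

| Source | Form of $\mathbb E[\beta_k\mid\gamma_k]$ | Group size |
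|---|---|---|
| Fu (2024), Proposition 2 | constant | $n\gg K$ |
| de Chaisemartin and Deeb (2026) | constant | fixed |
| This paper | polynomial | fixed |
| This paper | analytic | $n\gg\log K$ |
| This paper | any bounded function | $n\gg K^{2/3}/\log K$ |

The gain has a price. We strengthen zero covariance to mean independence, and we need groups with $\gamma_k$ near zero. Proposition 2 shows that the mediation effect is unidentified if either requirement is dropped.

## 2 Causal Mediation Framework

### 2.1 Running Example

Suppose that job training is randomized within many employment offices. The mediator is a vocational certificate and the outcome is employment. Trainees are more likely to finish the certificate where local employers reward it, so $\beta_k$ and $\gamma_k$ are related in an unknown way. Training also works directly, for example by improving interview skills. Unobserved motivation confounds the certificate and employment.

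### 2.2 Causal Decomposition

Groups $k=1,\dots,K$ are drawn independently from a population. Let $\mathcal G_k$ be the joint law, within group $k$, of the potential mediators $M^i(t)$ and potential outcomes $Y^i(t,m)$. Define
$$
\begin{aligned}
\gamma_k&=\mathbb E[M^i(1)-M^i(0)\mid\mathcal G_k],\\
\delta_k&=\mathbb E[Y^i(1,M^i(0))-Y^i(0,M^i(0))\mid\mathcal G_k],\\
\eta_k&=\mathbb E[Y^i(1,M^i(1))-Y^i(1,M^i(0))\mid\mathcal G_k].
\end{aligned}
$$
The total effect is $\tau_k=\delta_k+\eta_k$. Following Fu (2024), we write $\eta_k=\beta_k\gamma_k$. Let $\tau,\delta,\eta$ be the population means of $\tau_k,\delta_k,\eta_k$. The target is the average mediation effect $\eta=\tau-\delta$.

From the observed treatment, mediator and outcome of unit $i$ in group $k$, form
$$
X_{ki}=(2T_{ki}-1)(2M_{ki}-1),\qquad W_{ki}=(2T_{ki}-1)(2Y_{ki}-1).
$$
Fix constants $A\ge4$, $L>0$ and $0<\rho\le1/2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these three and may change from line to line.

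**Assumption 1 (Sampling).** Group $k$ has a nonrandom number $n_k\ge n\ge2$ of units. They are drawn independently from $\mathcal G_k$ and treated according to independent fair coins. Almost surely, $|\gamma_k|\le1$, $\mathbb E[X_{ki}^4\mid\mathcal G_k]\le A^4$ and $\mathbb E[W_{ki}^4\mid\mathcal G_k]\le A^4$.

Given $\mathcal G_k$, the pairs $(X_{ki},W_{ki})$ are therefore i.i.d. with mean $(\gamma_k,\tau_k)$. Their law is unknown and may differ across groups. The two coordinates may be dependent in any way.

### 2.3 Related Methods

Groups with no first stage have been used to learn direct effects by van Kippersluis and Rietveld (2018). Graham and Powell (2012) use a similar limiting argument, with near-stayers in panel data, and obtain a cube-root rate. In those papers the informative observations can be recognized. Here they are latent.

Our problem is thus one of nonparametric regression with errors in variables (Fan and Truong 1993; Chen, Gu and Kwon 2026). Estimating the normal equations of a local polynomial fit without bias is an idea of Delaigle, Fan and Carroll (2009), who use a known error law. Pairing unbiased estimates of polynomials with moment-matching lower bounds is also established (Cai and Low 2011).

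The closest rates come from binomial mixtures. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) find the orders $1/n$ and $(n\log K)^{-1/2}$ for estimating a mixing law in Wasserstein distance. The latter paper also shows that polynomials of degree $D$ cost a factor $e^{D^2/n}$, up to powers of $n$. Lee and Kennedy (2026) derive minimax rates for smooth mixing laws.

Our two-sided case has analogous regimes, for a regression functional with an unknown and possibly rough design and unknown noise. We know of no earlier counterpart to the one-sided rates or to the characterization for general approximation profiles.

## 3 Identification with Dependent Heterogeneous Effects

**Assumption 2 (Isolated Mechanism in Mean).** $\mathbb E[\delta_k\mid\gamma_k]=\delta$, and $b(x):=\mathbb E[\beta_k\mid\gamma_k=x]$ satisfies $|b|\le L$.

Fu (2024) uses the first condition to prove unbiasedness. The second holds automatically, with $L=1$, if the outcome lies in $[0,1]$ and the mediator is binary and monotone in the treatment. In that case $\beta_k$ is the average effect of the mediator among the units whose mediator is switched on.

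Assumption 2 gives
$$
\mathbb E[\tau_k\mid\gamma_k=x]=\delta+x\,b(x).\tag{1}
$$
If zero is in the support of $\gamma_k$, then $\mathbb E[\tau_k\mid|\gamma_k|\le\epsilon]$ is within $L\epsilon$ of $\delta$. The law of $(\gamma_k,\tau_k)$ then determines $\delta$, and hence $\eta$. The first proposition turns this observation into a feasible estimator.

**Proposition 1.** *Fix a population satisfying Assumptions 1 and 2, and let $K\to\infty$. Let $\tilde\eta$ and the noise-corrected linear estimator $\tilde\eta_0$ be as defined in Section 4.*

*(1) If $b$ is constant and $\mathrm{Var}(\gamma_k)>0$, then for any group sizes $n_k\ge2$, $\mathbb P(\tilde\eta=\tilde\eta_0)\to1$ and $\tilde\eta-\eta=O_p(K^{-1/2})$.*

*(2) If zero is in the support of $\gamma_k$ and $n\to\infty$, however slowly, then $\tilde\eta\to_p\eta$ for every $b$.*

Proofs are collected in the Supplementary Information (SI). Part (1) covers constant $\beta_k$ and $\beta_k$ independent of $\gamma_k$. In those cases $\tilde\eta$ has the same limit law as the known estimator $\tilde\eta_0$. The next result shows that no condition of part (2) can simply be removed.

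**Proposition 2.** *In each case below there are two populations, satisfying Assumption 1 and $|\beta_k|\le L$, that have different values of $\eta$ and give the same law of the data for every $K$.*

*(1) Mean independence is replaced by $\mathrm{Cov}(\gamma_k,\delta_k)=0$, $\gamma_k$ is uniform on $[0,1]$, and group sizes are arbitrary.*

*(2) Assumption 2 holds, $\gamma_k$ has any given law on $[-1,1]$ whose support excludes zero, and group sizes are arbitrary.*

*(3) Assumption 2 holds, $\gamma_k$ is uniform on $[0,1]$, and all groups have any given size $n$.*

**Remark 1.** In case (2), $b$ is continuous on the support in both populations. The existence of good polynomial approximations to $b$ therefore does not by itself identify $\eta$.

## 4 How to Obtain Functions of Heterogeneous Effects?

Although $\gamma_k$ is unobserved, a product of $j$ distinct variables $X_{ki}$ has conditional mean $\gamma_k^j$. For a polynomial $P(x)=\sum_jp_jx^j$ of degree at most $n_k$, define the U-statistic
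$$
U_k[P]=\sum_jp_j\binom{n_k}{j}^{-1}e_j(X_{k1},\dots,X_{kn_k}),
$$
where $e_j$ is the $j$th elementary symmetric polynomial. If $\deg P\le n_k-1$, let $U_{k,-i}[P]$ be the same statistic computed without unit $i$, and put
$$
V_k[P]=\frac1{n_k}\sum_iW_{ki}\,U_{k,-i}[P].
$$
Then
$$
\mathbb E\big[U_k[P]\mid\mathcal G_k\big]=P(\gamma_k),\qquad \mathbb E\big[V_k[P]\mid\mathcal G_k\big]=\tau_kP(\gamma_k).\tag{2}
$$
We apply $U_k$ and $V_k$ entrywise to vectors and matrices. A bar denotes an average over groups.

**Weighted Polynomial Regression.** Take a polynomial weight $\kappa$ and a basis $\phi$ of the polynomials of degree at most $D$. Set
$$
H_k=U_k[\kappa\phi\phi'],\qquad g_k=V_k[\kappa\phi],\qquad\hat\theta=\bar H^{-1}\bar g.\tag{3}
$$
By (2), these normal equations are unbiased for those of the weighted regression of $\tau_k$ on $\phi(\gamma_k)$. The fitted polynomial $\phi'\hat\theta$ does not depend on the basis. Undefined inverses and ratios are set to zero.

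**The Estimator of Proposition 1.** Use $D=1$ and $\kappa(x)=(1-x^2/4)^\lambda$. Let $\hat\beta_\lambda$ be the fitted slope, truncated to $[-2L,2L]$, and let
$$
\tilde\eta_\lambda=\bar V[1]-\frac{\bar V[\kappa]-\hat\beta_\lambda\bar U[x\kappa]}{\bar U[\kappa]}.
$$
For $\lambda=0$ this is the product estimator $\hat\beta_0\bar U[x]$ with the classical moment correction. Now take $\lambda=\min\{\lfloor n/2\rfloor-1,\lfloor\sqrt{\log K}\rfloor\}$. Set $\tilde\eta=\tilde\eta_0$ if $|\tilde\eta_0-\tilde\eta_\lambda|\le K^{-1/4}$, and $\tilde\eta=\tilde\eta_\lambda$ otherwise.

## 5 Estimation and Inference

Rates depend on whether the treatment can move the mediator in both directions. In the *two-sided* case, put $I=[-1,1]$ and $\nu=1$. In the *one-sided* case, put $I=[0,1]$ and $\nu=2$. Write $yI=\{yx:x\in I\}$.

**Assumption 3 (Overlap at Zero).** $\gamma_k\in I$, and on $\rho I$ its law has a density between $1/A$ and $A$.

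The density need not be continuous, and the law is unrestricted elsewhere in $I$.

A *profile* is a sequence $L=a_0\ge a_1\ge\dots\ge0$. We say that $b$ has profile $a$ if, for each $D\ge1$, some polynomial of degree less than $D$ is within $a_D$ of $b$ uniformly on $I$. Independence of $\beta_k$ and $\gamma_k$ gives $a_1=0$. The profile $a_D\equiv L$ adds nothing to Assumption 2.

Let $\mathcal P(a)$ be the set of populations that satisfy Assumptions 1–3 and in which $b$ has profile $a$. For groups of size $n$, the minimax error is
$$
R(K,n)=\inf_{\hat\eta}\sup_{\mathcal P(a)}\mathbb E|\hat\eta-\eta|,
$$
where the infimum runs over all functions of the unit-level data.

To define the optimal estimator, let $S_m$ be the polynomial of degree $2m$ given by
$$
S_m(\sin^\nu\vartheta)=\left(\frac{\sin((2m+1)\vartheta)}{(2m+1)\sin\vartheta}\right)^{\nu}.
$$
It satisfies
$$
S_m(0)=1,\qquad|S_m(x)|\le\min\{1,(m^\nu|x|)^{-1}\}\quad(x\in I).\tag{4}
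$$
Let $B=\lceil235\rho^{-2}\log(34/\rho)\rceil$. In (3), use $\kappa=1$ if $D=1$, and otherwise use
$$
\kappa(x)=S_D(x/2)^4\,(1-x^2/4)^{2BD}.
$$
The estimator is $\hat\eta_D=\bar V[1]-\phi(0)'\hat\theta$, truncated to $[-2L,2L]$.

For real $N>0$, define
$$
h_D=D^{-\nu},\qquad q(D,N)=\left(\frac{D^{2\nu}}{N}\right)^{1/(2\nu-1)},
$$
$$
r(K,N)=\min_{1\le D\le\max\{1,N\}}\left\{a_Dh_D+\sqrt{\frac{e^{q(D,N)}}{Kh_D}}\right\},\tag{5}
$$
where $D$ ranges over integers.

**Theorem 1.** *There are positive constants $c,C,C_*$, depending only on $(A,L,\rho)$, such that in both cases, for every profile $a$, every $K\ge1$ and every $n\ge2$,*
$$
c\,r(K,C_*n)\le R(K,n)\le C\,r(K,n/C_*).
$$
*The upper bound is attained by $\hat\eta_D$, where $D$ attains the minimum in $r(K,n/C_*)$. It also holds for unequal sizes $n_k\ge n$. The lower bound holds even if the mediator is binary, the outcome lies in $[0,1]$, there is no treatment–mediator interaction, and $\delta_k$ is independent of $\gamma_k$.*

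A fit of degree $D$ concentrates on the groups with $|\gamma_k|\lesssim h_D$. Its bias is of order $a_Dh_D$, and there are about $Kh_D$ such groups. The factor $e^{q}$ is the cost of not knowing which groups they are. The exponent is $D^2/n$ in the two-sided case and $(D^4/n)^{1/3}$ in the one-sided case. Degrees beyond a multiple of $n$ cannot be seen in the data at all.

For inference, define
$$
\hat\psi_k=V_k[1]-\bar V[1]-\phi(0)'\bar H^{-1}(g_k-H_k\hat\theta),\qquad\widehat{\mathrm{se}}^{\,2}=\frac1{K^2}\sum_k\hat\psi_k^2.
$$

**Proposition 3.** *Consider any sequence of populations in $\mathcal P(a)$ for which $\mathrm{Var}(\tau_k\mid\gamma_k)$ is bounded below by a positive constant. Suppose that $K\to\infty$, that $2\le D\le n/C_*$, and that*
$$
Ka_D^2h_D^3\to0,\qquad\frac{e^{C_*q(D,n)}}{Kh_D^2}\to0.\tag{6}
$$
*Then $(\hat\eta_D-\eta)/\widehat{\mathrm{se}}\to_d\mathcal N(0,1)$.*

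**Remark 2.** Condition (6) can be met with no restriction on $b$ beyond boundedness. Suppose that $\chi:=n(\log K)^{2\nu-1}K^{-2/3}\to\infty$, and choose $1/h_D\asymp K^{1/3}\min\{\chi^{1/4},\log K\}$. Then $Kh_D^3\to0$ and $q=o(\log K)$, so (6) holds.

If $a_D=Le^{-sD}$ with $s>0$, the choice $D=\lceil s^{-1}\log K\rceil$ works whenever $n/\log K\to\infty$. If $a_D=0$ for some $D$, a fixed degree and a fixed group size suffice.

## 6 Application to Three Models of Dependence

**Corollary 1.** *The following statements hold, with constants that may also depend on $s$ in parts (1) and (2) and on the profile in part (3).*

*(1) (Bounded or finitely smooth.) Let $a_D=LD^{-s}$ for $D\ge1$, where $s\ge0$. Put $\alpha=1+s/\nu$ and $\ell=\log(e+Kn^{-\alpha-1/2})$. Uniformly in $K\ge1$ and $n\ge2$,*
$$
R(K,n)\asymp K^{-\alpha/(2\alpha+1)}+\big(n\ell^{2\nu-1}\big)^{-\alpha/2}+n^{-\nu\alpha}.
$$

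*(2) (Analytic.) Let $a_D=Le^{-sD}$ with $s>0$, and let $K\to\infty$. The best rate over all group sizes is $\sqrt{(\log K)^\nu/K}$. It is attained if and only if $\liminf n/(\log K)^{2\nu}>0$. Moreover, $R=K^{-1/2+o(1)}$ if and only if $n/\log K\to\infty$.*

*(3) (Polynomial.) Some sequence of group sizes gives $R=O(K^{-1/2})$ if and only if $a_D=0$ for some $D$. In that case a fixed group size suffices.*

Taking $s=0$ in part (1) gives the rates in the abstract. If training never prevents anyone from obtaining the certificate, the running example is one-sided with $L=1$, and
$$
R(K,n)\asymp K^{-1/3}+\frac{1}{\sqrt n\,\log^{3/2}(e+Kn^{-3/2})}+\frac1{n^2}.
$$
Each office's $\gamma_k$ is measured with error of order $n^{-1/2}$. With enough offices, however, the mediation effect is learned to order $n^{-2}$. Without the sign restriction, the corresponding limit is $n^{-1}$.

## 7 Discussion and Extension

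At the design stage, Corollary 1 shows how to divide a sample between the number of groups and their size. Take $s=0$ and put $\Theta=Kn^{-3/2}$. Then $K^{-1/3}=(Kn)^{-1/5}\Theta^{-2/15}$ and $n^{-1/2}=(Kn)^{-1/5}\Theta^{1/5}$. For a given total $Kn$, the best error is therefore of order $(Kn)^{-1/5}$, and it is reached exactly when $n\asymp K^{2/3}$.

At the analysis stage, the positive results extend in two ways. First, their proofs use Assumption 2 only through (1). They therefore allow $\mathbb E[\delta_k\mid\gamma_k=x]=\delta+x\,b_1(x)$, with the bound and profile imposed on $b+b_1$. What matters is that groups with $\gamma_k$ near zero have typical direct effects.

Second, the proofs use the design only through the conditionally i.i.d. pairs $(X_{ki},W_{ki})$ and their moments. Under complete randomization one can instead use differences between paired treated and control units, with $n$ counting pairs.

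The results have limits. Groups must be specified in advance, and the optimal degree uses the profile. The constants, especially $B$, are large and not optimized, and we make no claim about performance in small studies. The two bounds in Theorem 1 differ by a constant factor in $n$. This does not affect Corollary 1, but it leaves open the exact power of $K$ for analytic profiles when $n\asymp\log K$.

## 8 Conclusion

Comparisons across groups can recover a mediation effect without independence between the two links of the mechanism. Under mean independence of the direct effect and overlap at zero, formula (5) describes the attainable accuracy, and a weighted polynomial regression attains it. Choosing the degree from the data and allowing groups learned from covariates are natural next steps.

# Supplementary Information

## A Proof of Proposition 1

The choice of $\lambda$ gives $2\lambda+2\le n$, so all the statistics are defined. The absolute values of the coefficients of $\kappa$ sum to $(5/4)^\lambda$. By conditional independence, $U_k[x^j]$ and $V_k[x^j]$ have $L^2$ norms at most $A^{j+1}$. In the basis $\phi=(1,x)'$, each entry of $\bar H$ and $\bar g$ therefore differs from its mean by $O_p(C^\lambda K^{-1/2})$. Note that $C^\lambda=K^{o(1)}$ for every fixed $C$, and that $\kappa\ge(3/4)^\lambda$ on $[-1,1]$.

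(1) The smallest eigenvalue of $\mathbb E\bar H$ is at least $(3/4)^\lambda$ times that of $\mathbb E[\phi(\gamma_k)\phi(\gamma_k)']$, which is positive. By (1) and (2), $\mathbb E\bar g=(\mathbb E\bar H)(\delta,b)'$. Hence $\hat\theta-(\delta,b)'=O_p(C^\lambda K^{-1/2})$, and truncation is inactive with probability tending to one. Thus $\tilde\eta_\lambda-\eta=o_p(K^{-1/4})$. The same argument with $\lambda=0$ gives $\tilde\eta_0-\eta=O_p(K^{-1/2})$. Both claims follow.

(2) The ratios in $\tilde\eta_\lambda$ differ from their population versions by $o_p(1)$. Using (1) and $|\hat\beta_\lambda|\le2L$,
$$
|\tilde\eta_\lambda-\eta|\le3L\,\frac{\mathbb E[\kappa(\gamma_k)|\gamma_k|]}{\mathbb E\kappa(\gamma_k)}+o_p(1).
$$
For each $\epsilon\in(0,1)$, the ratio is at most
$$
\epsilon+\left(\frac{1-\epsilon^2/4}{1-\epsilon^2/16}\right)^{\lambda}\frac1{\mathbb P(|\gamma_k|\le\epsilon/2)}.
$$
Since $\lambda\to\infty$, the ratio tends to zero. Finally, $|\tilde\eta-\tilde\eta_\lambda|\le K^{-1/4}$ by construction. ∎

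## B Bounds for Polynomials and U-Statistics

Write $h=h_D$, $q=q(D,n)$ and $\omega(x)=(1+|x|/h)^{-1}$. Assumption 3 gives $\mathbb P(|\gamma_k|\le x)\le Cx$ for all $x>0$. Integration by parts then gives
$$
\mathbb E\,\omega(\gamma_k)^2\le Ch.\tag{7}
$$
Polynomials may be vector or matrix valued. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|P\|=\max_{2I}|P|$.

In Lemmas 1 and 2, assume $D\ge2$ and $d:=(4B+10)D\le n-1$. Put $v=(1-x^2/4)^{BD}$ and $u=S_D(x/2)^2v$. Then $\kappa=u^2$, the degree of $\kappa\phi\phi'$ is at most $d$, and (4) gives $|u|\le9\omega^2$ on $2I$.

We use three classical inequalities (DeVore and Lorentz 1993, Chapter 4). Let $P$ be a real polynomial of degree at most $l$ with $|P|\le1$ on $[-1,1]$. Bernstein's growth bound states that $|P(z)|\le|z+\sqrt{z^2-1}|^l$ for complex $z$, taking the branch of modulus at least one. On $[-1,1]$, Markov's inequality states that $|P'|\le l^2$, and Bernstein's inequality states that $|P'(x)|\le l/\sqrt{1-x^2}$.

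**Lemma 1.**

*(a) There is a constant $C_0\ge e$ such that, if $\deg P\le2d$ and $x\in I$, then $|P^{(j)}(x)|/j!\le c_j\|P\|$. Here $c_0=1$ and $c_j=(C_0D/j)^{\nu j}$ for $j\ge1$.*

*(b) If $\deg P\le11D$, the maxima of $|vP|$ and $|v^2P|$ over $2I$ are attained in $(\rho/2)I$.*

*(c) If $p$ is scalar and $\deg p\le D$, then $\|up\|^2\le Ch^{-1}\mathbb E[\kappa(\gamma_k)p(\gamma_k)^2]$.*

Part (b) is an elementary restricted-range inequality of the kind studied by Mhaskar and Saff (1985).

*Proof.* By taking inner products with unit vectors, we may assume that $P$ is scalar.

(a) Rescale the growth bound to $2I$. For $x\in I$ and $|z-x|\le1$, it gives
$$
|P(z)|\le\exp\big(Cd|z-x|^{1/\nu}\big)\|P\|.
$$
Indeed, $\log|z+\sqrt{z^2-1}|$ is at most a constant times the square root of the distance from $z$ to $[-1,1]$. It is also at most a constant times the distance from $z$ to $[-1/2,1/2]$, which is the image of $I$ when $\nu=1$. For $1\le j\le2d$, Cauchy's estimate on the circle of radius $(j/2d)^\nu$ gives the bound $e^{Cj}(2d/j)^{\nu j}\|P\|$. Higher derivatives vanish.

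(b) Let $x\in2I$ with $|x|\ge\rho/2$. The growth bound rescaled to $J=[0,\rho/4]$ gives $|P(x)|\le(34/\rho)^{11D}\max_J|P|$. On the other hand,
$$
\frac{v(x)}{\min_Jv}\le\left(\frac{1-\rho^2/16}{1-\rho^2/64}\right)^{BD}\le e^{-3\rho^2BD/64}\le(34/\rho)^{-11D}.
$$
So $|v(x)P(x)|\le\max_J|vP|$, and likewise for $v^2$.

(c) By (b), $|up|$ attains its maximum at some $x_0\in(\rho/2)I$. By (a), $|(up)'|\le C\|up\|/h$ on $I$. Hence $|up|\ge\|up\|/2$ on an interval $[x_0,x_0+ch]\subset\rho I$. This interval has probability at least $ch/A$. ∎

**Lemma 2.** *Let $\|\cdot\|_4$ be the $L^4$ norm conditional on $\mathcal G_k$. If $\deg P\le d$, then*
$$
\|U_k[P]\|_4+\|V_k[P]\|_4\le Ce^{Cq}\min\Big\{\|P\|,\ \omega(\gamma_k)\big(\|P\|+\|xP\|/h\big)\Big\}.
$$

*Proof.* By conditional independence and the triangle inequality, $\|V_k[P]\|_4\le A\|U_{k,-1}[P]\|_4$. It is therefore enough to bound the statistic $U[P]$ built from $N\ge n-1$ units.

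Let $Z_i=X_{ki}-\gamma_k$ and $P_j=P^{(j)}(\gamma_k)/j!$. Then
$$
U[P]=\sum_jP_j\binom Nj^{-1}e_j(Z_1,\dots,Z_N).
$$
This holds because both sides are symmetric, are affine in each observation, and agree when all observations are equal.

We bound $e_j$ by the usual induction for Bonami's (1970) inequality. If $\mathbb E[F^3G]=0$, then the bound $4|FG^3|\le2F^2G^2+2G^4$ gives
$$
\mathbb E(F+G)^4\le\mathbb EF^4+8\,\mathbb E[F^2G^2]+3\,\mathbb EG^4\le\big(\|F\|_4^2+4\|G\|_4^2\big)^2.
$$
Apply this conditionally with $F=e_j(Z_1,\dots,Z_{N-1})$ and $G=Z_Ne_{j-1}(Z_1,\dots,Z_{N-1})$. Induction and Pascal's rule give $\|e_j\|_4^2\le\{4(A+1)^2\}^j\binom Nj$. Since $\binom Nj\ge(N/j)^j$,
$$
\|U[P]\|_4\le\sum_j|P_j|\,(Cj/n)^{j/2},\tag{8}
$$
with $0^0=1$.

Lemma 1(a) gives $|P_j|\le c_j\|P\|$. For the localized bound, note that $(xP)_j=\gamma_kP_j+P_{j-1}$, with $P_{-1}=0$. Also $c_{j-1}/h\le(ej/C_0)^\nu c_j\le j^2c_j$ for $j\ge1$. Hence
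$$
(1+|\gamma_k|/h)|P_j|\le4^jc_j\big(\|P\|+\|xP\|/h\big).
$$
Finally, use $D^{2\nu}/n=q^{2\nu-1}$ and $(y/j)^j\le e^y$ to obtain
$$
4^jc_j(Cj/n)^{j/2}\le2^{-j}(C'q/j)^{(\nu-1/2)j}\le2^{-j}e^{2C'q}
$$
for a constant $C'$. Summing in (8) proves both bounds. ∎

By Lemma 1(c), or by $\mathrm{Var}(\gamma_k)\ge c$ when $D=1$, we may choose the basis so that $\mathbb E[(\kappa\phi\phi')(\gamma_k)]=\mathrm{Id}$. Then $\mathbb EH_k=\mathrm{Id}$. Write $\phi_0=\phi(0)$.

Let $p$ have degree less than $D$ and satisfy $|b-p|\le a_D$ on $I$. Define $\theta$ by
$$
\phi(x)'\theta=p^*(x):=\delta+xp(x),
$$
so that $\phi_0'\theta=\delta$. Put $\xi_k=g_k-H_k\theta$. Whenever $\bar H$ is invertible, $\hat\theta-\theta=\bar H^{-1}\bar\xi$.

**Lemma 3.** *Suppose that $D=1$, or that $D\ge2$ and $d\le n-1$. For a constant $C_1$ and $\Lambda=e^{C_1q}$,*
$$
|\phi_0|^2\le C/h,\qquad|\mathbb E\xi_k|^2\le Ca_D^2h^3,
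$$
$$
\mathbb E|H_k|^2\le C\Lambda/h^2,\qquad\mathbb E|\xi_k|^2\le C\Lambda,\qquad\mathbb E|\xi_k|^4\le C\Lambda/h.
$$

*Proof.* By (1) and (2), $\mathbb E\xi_k=\mathbb E[\kappa(\gamma_k)\phi(\gamma_k)\gamma_k(b-p)(\gamma_k)]$, which does not depend on $k$. Bessel's inequality and (7) give
$$
|\mathbb E\xi_k|^2\le a_D^2\,\mathbb E[\kappa(\gamma_k)\gamma_k^2]\le81a_D^2h^2\,\mathbb E\omega(\gamma_k)^2\le Ca_D^2h^3.
$$
We have $|\delta|\le A+L$ and $|p|\le2L$ on $I$, so $|p^*|\le C$ on $I$. If $D=1$, then $h=1$ and all the polynomials involved have degree at most two and bounded coefficients. The other claims then follow from Assumption 1.

Let $D\ge2$. Applying Lemma 1(c) to every unit linear combination of $\phi$ gives $\kappa|\phi|^2\le C/h$ on $2I$. Since $\kappa(0)=1$, this bounds $\phi_0$. It also gives $\|\kappa\phi\phi'\|\le C/h$, so Lemma 2 bounds $H_k$.

Next, $|\kappa\phi|=|u|\,|u\phi|\le Ch^{-1/2}\omega^2$ on $2I$. Thus $P=\kappa\phi$ satisfies $\|P\|+\|xP\|/h\le Ch^{-1/2}$. So does $P=\kappa\phi p^*$. Indeed, both $P$ and $xP$ equal $v^2$ times a polynomial of degree at most $11D$, so by Lemma 1(b) their maxima are attained in $I$, where $|p^*|\le C$.

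Since $\xi_k=V_k[\kappa\phi]-U_k[\kappa\phi p^*]$, Lemma 2 gives $\|\xi_k\|_4\le Ce^{Cq}h^{-1/2}\omega(\gamma_k)$. Take second and fourth powers and apply (7). ∎

## C Proof of the Upper Bound in Theorem 1

Take $C_*$ to be a sufficiently large integer and put $N=n/C_*$. Then $2\le D\le N$ implies $d\le n-1$, and $\Lambda\le e^{q(D,N)}$. Write $\sigma_D^2=e^{q(D,N)}/(Kh_D)$.

By Lemma 3 and Chebyshev's inequality,
$$
\mathbb P\big(|\bar H-\mathrm{Id}|>1/2\big)\le\frac{C\Lambda}{Kh^2}\le\frac{C\sigma_D^2}{h}.
$$
Since $|\eta|\le L$, truncation never increases the error, and the error never exceeds $3L$. On the event $|\bar H-\mathrm{Id}|\le1/2$,
$$
|\hat\eta_D-\eta|\le|\bar V[1]-\tau|+2|\phi_0|\,|\bar\xi|.
$$
The first term has mean at most $A/\sqrt K$. Lemma 3 gives $\mathbb E|\bar\xi|\le Ca_Dh^{3/2}+C\sqrt{\Lambda/K}$. Therefore
$$
\mathbb E|\hat\eta_D-\eta|\le C\big(a_Dh_D+\sigma_D+\sigma_D^2/h_D\big).
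$$

It remains to show that $\sigma_D\le Ch_D$ at the minimizer of (5). This is clear if $D=1$. If $D\ge2$, compare with $D'=\lfloor D/2\rfloor$, for which $h_{D'}\le9h_D$ and $\sigma_{D'}\le\sigma_D/\sqrt2$. Minimality gives $\sigma_D\le9Lh_D+\sigma_D/\sqrt2$, as required. ∎

## D Proof of Proposition 3

We may assume $C_*\ge2C_1$, so (6) gives $\Lambda^2/(Kh^2)\to0$. In this section constants may also depend on the lower bound for $\mathrm{Var}(\tau_k\mid\gamma_k)$. Define the independent centered variables
$$
\psi_k=V_k[1]-\tau-\phi_0'(\xi_k-\mathbb E\xi_k),
$$
and put $\Sigma=K^{-1}\sum_k\mathbb E\psi_k^2$.

*Lower bound on the variance.* Let $w=\kappa\,\phi_0'\phi$. By orthonormality, $\mathbb E[w(\gamma_k)P(\gamma_k)]=P(0)$ whenever $\deg P\le D$. In particular, $\mathbb Ew(\gamma_k)=1$. The conditional mean $\mathbb E[\psi_k\mid\mathcal G_k]$ equals $(1-w(\gamma_k))\tau_k$ plus a function of $\gamma_k$. Hence $\Sigma\ge c\,\mathrm{Var}(w(\gamma_k))$. By Cauchy–Schwarz,
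$$
\mathrm{Var}(w(\gamma_k))\ge\frac{(P(0)-\mathbb EP(\gamma_k))^2}{\mathbb EP(\gamma_k)^2}.
$$
For $D$ above a constant, take $P=S_{\lfloor D/2\rfloor}$, which has $P(0)=1$ and $\mathbb EP(\gamma_k)^2\le Ch$. For the remaining $D\ge2$, take $P=x^2$. In both cases $\Sigma\ge c/h$.

*Normality.* Lemma 3 gives $\mathbb E\psi_k^4\le C\Lambda/h^3$. Thus
$$
\frac{\sum_k\mathbb E\psi_k^4}{(K\Sigma)^2}\le\frac{C\Lambda}{Kh}\to0.
$$
Lyapunov's theorem gives $\sqrt{K/\Sigma}\,\bar\psi\to_d\mathcal N(0,1)$, and Chebyshev's inequality gives $\sum_k\psi_k^2/(K\Sigma)\to_p1$.

By Lemma 3 and (6), $|\bar H^{-1}-\mathrm{Id}|^2=O_p(\Lambda/(Kh^2))$ and $|\bar\xi|^2=O_p(\Lambda/K)$. Before truncation,
$$
\hat\eta_D-\eta=\bar\psi-\phi_0'\mathbb E\xi_1-\phi_0'(\bar H^{-1}-\mathrm{Id})\bar\xi.
$$
The second term is $O(a_Dh)$ and the third is $O_p(\Lambda/(Kh^{3/2}))$. Both are $o_p((Kh)^{-1/2})$, and hence $o_p(\sqrt{\Sigma/K})$. Since $\Sigma/K\le C\Lambda/(Kh)\to0$, truncation is inactive with probability tending to one.

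*The standard error.* Direct subtraction gives
$$
\hat\psi_k-\psi_k=-(\bar V[1]-\tau)-\phi_0'\mathbb E\xi_1-\phi_0'(\bar H^{-1}-\mathrm{Id})\xi_k+\phi_0'\bar H^{-1}H_k(\hat\theta-\theta).
$$
Averaged over $k$, the squares of the four terms are $O_p(1/K)$, $O(a_D^2h^2)$, $O_p(\Lambda^2/(Kh^3))$ and $O_p(\Lambda^2/(Kh^3))$. Each is $o_p(1/h)$, and hence $o_p(\Sigma)$. Therefore $K\widehat{\mathrm{se}}^{\,2}/\Sigma\to_p1$, and Slutsky's lemma completes the proof. ∎

## E Proof of the Lower Bound in Theorem 1

### E.1 A Family of Causal Models

Take any law of $(\gamma_k,\tau_k,\beta_k)$ with $|\gamma_k|\le1$, $|\tau_k|\le1/2$ and $|\beta_k|\le1/4$. Give each unit an independent uniform variable $\zeta^i$ on $[0,1]$, and set
$$
\begin{aligned}
M^i(t)&=\mathbf 1\{\zeta^i\le(1+(2t-1)\gamma_k)/2\},\\
Y^i(t,m)&=\tfrac12+(t-\tfrac12)\tau_k+\beta_k(m-M^i(t)).
\end{aligned}\tag{9}
$$
The mediator is binary, the outcome lies in $[0,1]$, and $Y^i(t,1)-Y^i(t,0)=\beta_k$ for both values of $t$. The effect on the mediator is $\gamma_k$, the total effect is $\tau_k$, and $\eta_k=\beta_k\gamma_k$.

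In this model $W_{ki}=\tau_k$. Given the group, $X_{ki}\in\{-1,1\}$ has mean $\gamma_k$ and is independent of $T_{ki}$. Apart from the coins, a group's data are therefore equivalent to $(\tau_k,\mathbf X)$, where
$$
\mathbb P(\mathbf X\mid\gamma_k=x,\tau_k,\beta_k)=\pi_x(\mathbf X):=\prod_{i=1}^n\frac{1+xX_i}2.
$$
In particular, the law of the data depends only on the law of $(\gamma_k,\tau_k)$.

For $|\mu|\le1/12$, let $Q(\cdot\,;\mu)$ be the quantile function of the density $1+12\mu y$ on $[-1/2,1/2]$. This density has mean $\mu$ and is at least $1/2$. The $\mu$-derivative of its distribution function is at most $3/2$ in absolute value. Hence $|\partial_\mu Q|\le3$.

Fix a law $G$ satisfying Assumption 3, a polynomial $f$ with $|f|\le1$ on $I$, and $0\le\epsilon\le1/12$. Draw $\gamma_k\sim G$ and an independent uniform variable $\upsilon_k$. Define the population $\mathbb P_\epsilon$ by (9) with
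$$
\tau_k=Q(\upsilon_k;\epsilon f(\gamma_k)),\qquad\delta_k=Q(\upsilon_k;\epsilon f(0)),\qquad\beta_k=\frac{\tau_k-\delta_k}{\gamma_k}.
$$
Then $\delta_k$ is independent of $\gamma_k$, and
$$
b(x)=\epsilon\,\frac{f(x)-f(0)}x,\qquad|\beta_k|\le3|b(\gamma_k)|,\qquad\eta=\epsilon\Big(\int f\,dG-f(0)\Big).\tag{10}
$$
We always choose $\epsilon$ small enough that $|\beta_k|\le\min\{L,1/4\}$.

Define
$$
\Delta(f)=\mathbb E\big[(\mathbb E[f(\gamma_k)\mid\mathbf X])^2\big]=\sum_{\mathbf X}\frac{(\int f\pi_x\,dG)^2}{\int\pi_x\,dG}.
$$
Jensen's inequality gives $\Delta(f)\le\int f^2dG$.

For one group, the likelihood ratio of $\mathbb P_\epsilon$ to $\mathbb P_0$ is $1+12\epsilon\tau_k\mathbb E[f(\gamma_k)\mid\mathbf X]$. The chi-square divergence is thus $12\epsilon^2\Delta(f)$. If $24K\epsilon^2\Delta(f)\le1$, the divergence for $K$ groups is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. Provided that $b$ has profile $a$, Le Cam's two-point argument then gives
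$$
R(K,n)\ge\frac\epsilon4\Big|\int f\,dG-f(0)\Big|.\tag{11}
$$

As a first application, take $f(x)=x$ and $\epsilon=cK^{-1/2}$. Let $G$ have density $(1+x)/2$ if $\nu=1$, and let it be uniform if $\nu=2$. Then $b$ is constant, and for every profile
$$
R(K,n)\ge cK^{-1/2}.\tag{12}
$$

### E.2 A Polynomial That Is Hard to Detect

From now on, $G$ is the arcsine law on $[-1,1]$ if $\nu=1$, and the uniform law on $[0,1]$ if $\nu=2$. Both satisfy Assumption 3 and have density at least $1/4$ on $I$. Both satisfy $G(|x|\le y)\le y$, and hence
$$
\int\min\{1,(y/|x|)^2\}\,dG\le2y.\tag{13}
$$

**Lemma 4.** *For every $D\ge384$ there is a polynomial $f$ of degree at most $D$ such that $f(0)=1$, $|f|\le1$ on $I$, $\int f\,dG=0$ and*
$$
\Delta(f)\le Ch_De^{-cq(D,n)}.
$$
*If $D>8n$, then $\Delta(f)=0$.*

*Proof.* Let $c_*\le1/1536$ be a small absolute constant. Put $j=\lfloor c_*q\rfloor$ if $D\le8n$, and $j=0$ otherwise. In the first case $q\le8D$. So in both cases $m=\lfloor D/(16(j+2))\rfloor\ge6$. Put $y=3m^{-\nu}$. Then
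$$
y\le\tfrac12,\qquad y\le3\{32(j+2)\}^\nu h.
$$

Let $\Phi$ be the orthogonal polynomial for $G$ of degree $2\lfloor D/4\rfloor$, normalized by $\Phi(0)=1$. If $\nu=1$ it is, up to sign, an even Chebyshev polynomial. If $\nu=2$ it is a Legendre polynomial evaluated at $1-2x$. In both cases $|\Phi|\le1$ on $I$. Define
$$
f=S_m^{\,j+2}\,\Phi.
$$
The first factor has degree at most $D/8$, and $D/4\le\deg\Phi\le D/2$. Hence $\deg f\le D$, and $f$ is $G$-orthogonal to every polynomial of degree less than $D/8$. This includes all degrees up to $j$. By (4),
$$
|f(x)|\le\min\{1,(y/(3|x|))^{j+2}\}\qquad(x\in I).\tag{14}
$$

If $D>8n$, then $\pi_x$ has degree $n<D/8$ in $x$, so $\Delta(f)=0$. If $D\le8n$ and $j=0$, then $q<1/c_*$, and $\Delta(f)\le2y\le Ch$ proves the claim.

Assume now that $j\ge1$. With an absolute constant $C$,
$$
ny^2\le Cn(j/D)^{2\nu}=Cj(j/q)^{2\nu-1}\le Cc_*j.
$$
Choose $c_*$ so that $19ny^2\le j$.

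Write $f=f_1+f_2$, where $f_1=f\mathbf 1_{yI}$. By (13) and (14), $\int f_2^2\,dG\le2\cdot9^{-j}y$. Let $z$ be the midpoint of $yI$, and put $\mu_l=\int f_1(x)(x-z)^l\,dG$.

For $l\le j$, orthogonality gives $\mu_l=-\int f_2(x)(x-z)^l\,dG$. On $I\setminus yI$ we have $|x-z|\le|x|$, so (13) and (14) give $|\mu_l|\le2\cdot3^{-j}y^{l+1}$. For $l>j$ we use the direct bound $|\mu_l|\le y^{l+1}$. Thus
$$
|\mu_l|\le2\cdot3^{-j}\,y\,(3y)^l\qquad\text{for all }l\ge0.
$$

Put $Z_i=X_i/(1+zX_i)$, so that $\pi_x/\pi_z=\prod_i(1+(x-z)Z_i)$. Under $\pi_z$, the $Z_i$ are independent with mean zero and variance $(1-z^2)^{-1}\le2$. Expanding the product gives
$$
\sum_{\mathbf X}\frac{(\int f_1\pi_x\,dG)^2}{\pi_z}=\sum_{l=0}^n\binom nl\frac{\mu_l^2}{(1-z^2)^l}\le4\cdot9^{-j}y^2e^{18ny^2}.\tag{15}
$$

Next, $|Z_i|\le4/3$ because $0\le z\le1/4$. For $|s|\le y/2$ it follows that
$$
\pi_{z+s}\,\pi_{z-s}=\pi_z^2\prod_i(1-s^2Z_i^2)\ge\pi_z^2e^{-ny^2}.
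$$
By the inequality of arithmetic and geometric means,
$$
\int\pi_x\,dG\ge\frac14\int_{-y/2}^{y/2}\pi_{z+s}\,ds\ge\frac y4\,\pi_z\,e^{-ny^2/2}.
$$
Together with (15), this gives $\Delta(f_1)\le16\cdot9^{-j}ye^{19ny^2}\le16ye^{-j}$. Finally,
$$
\Delta(f)\le2\Delta(f_1)+2\int f_2^2\,dG\le C(j+2)^\nu he^{-j}\le Che^{-cq}.\qquad∎
$$

### E.3 Completion of the Proof

Let $f$ be as in Lemma 4. We claim that $|f(x)-1|/|x|\le4/h_D$ on $I$. For $\nu=2$ this follows from Markov's inequality. For $\nu=1$, use Bernstein's inequality when $|x|\le1/2$ and the bound $|f|\le1$ otherwise.

The function $b$ in (10) is therefore a polynomial of degree less than $D$ with $|b|\le4\epsilon/h_D$. Suppose that $\epsilon\le c\,a_{D-1}h_D$ with $c$ small. Then $\mathbb P_\epsilon$ is well defined and $|b|\le a_{D-1}$. It follows that $b$ has profile $a$: approximate it by zero at indices below $D$, and by itself at the others.

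Now put $N=C_*n$ and $\sigma_D^2=e^{q(D,N)}/(Kh_D)$. Take the integer $C_*\ge384$ large enough that $q(D,N)\le cq(D,n)$, with $c$ from Lemma 4. Then (11) gives
$$
R(K,n)\ge c\min\{a_{D-1}h_D,\sigma_D\}\qquad(D\ge384).\tag{16}
$$
At $D=N$ we have $\Delta(f)=0$, so also
$$
R(K,n)\ge c\,a_{N-1}h_N.\tag{17}
$$

If $a_Dh_D>\sigma_D$ for every $D\le N$, then $r(K,N)\le2a_Nh_N$, and (17) gives the result.

Otherwise, let $D\le N$ be the smallest index with $a_Dh_D\le\sigma_D$. Then $r(K,N)\le2\sigma_D$. If $D<384$, then $\sigma_D\le CK^{-1/2}$ and (12) applies. If $D\ge384$, minimality also gives
$$
r(K,N)\le2a_{D-1}h_{D-1}\le8a_{D-1}h_D,
$$
and (16) applies. ∎

## F Proof of Proposition 2

Use model (9), with $\epsilon>0$ small. For the first two parts it is enough to find two populations with the same law of $(\gamma_k,\tau_k)$.

(1) Let $\tau_k=\epsilon(1-6\gamma_k+6\gamma_k^2)$. This has mean zero and is uncorrelated with $\gamma_k$. In the first population take $\delta_k=\tau_k$ and $\beta_k=0$. In the second take $\delta_k=\epsilon$ and $\beta_k=6\epsilon(\gamma_k-1)$. Both satisfy $\mathrm{Cov}(\gamma_k,\delta_k)=0$. Their mediation effects are $0$ and $-\epsilon$.

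(2) Let $\tau_k=0$. Compare $\delta_k=\beta_k=0$ with $\delta_k=\epsilon$ and $\beta_k=-\epsilon/\gamma_k$. The mediation effects are again $0$ and $-\epsilon$.

(3) Use $\mathbb P_0$ and $\mathbb P_\epsilon$ from SI E, with $\nu=2$, $a_D\equiv L$, and $f$ from Lemma 4 for some $D>\max\{8n,384\}$. Since $\Delta(f)=0$, the data have the same law. By (10), the mediation effects are $0$ and $-\epsilon$. ∎

## G Proof of Corollary 1

(1) Here $a_Dh_D=Lh_D^\alpha$ and $q(D,n)=(nh_D^2)^{-1/(2\nu-1)}$. For real $n\ge1$, put $\Theta=Kn^{-\alpha-1/2}$ and
$$
h_*=\max\big\{K^{-1/(2\alpha+1)},\ (n\ell^{2\nu-1})^{-1/2},\ n^{-\nu}\big\}.
$$
Multiplying $n$ by a constant changes $h_*$ by a bounded factor. If $n<C_*$, then $h_*\ge c$ and $R\le L$. By Theorem 1, it therefore suffices to show that $r(K,n)\asymp h_*^\alpha$.

For the upper bound, take $D=1$ if $3h_*>1$. Otherwise take $D=\lfloor(3h_*)^{-1/\nu}\rfloor\le n$. Then $3h_*\le h_D\le12h_*$ and $q\le\ell/2$. Moreover,
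$$
Kh_*^{2\alpha+1}\ge\max\{1,\Theta\ell^{-C}\}\ge c(e+\Theta)^{1/2}=ce^{\ell/2}.
$$
Both terms in (5) are therefore at most $Ch_*^\alpha$.

For the lower bound, take any $D\le n$. If $h_D\ge h_*$, the first term in (5) is at least $Lh_*^\alpha$. If $h_D<h_*$, then $h_*$ equals one of its first two entries, because $h_D\ge n^{-\nu}$. In the first case, $e^q/(Kh_D)\ge1/(Kh_*)=h_*^{2\alpha}$. In the second case, $q\ge\ell$ and $h_*\le n^{-1/2}$, so $e^q/(Kh_D)\ge n^{-\alpha-1/2}/h_*\ge h_*^{2\alpha}$.

(2) Both sufficiency claims follow by taking $D=\lceil s^{-1}\log K\rceil$ in (5). For necessity, consider $r(K,C_*n)$. Any $D\le(4s)^{-1}\log K$ makes the first term at least $K^{-1/4-o(1)}$. Any larger $D$ makes the square of the second term at least
$$
\frac{c(\log K)^\nu}K\exp\left\{c\left(\frac{(\log K)^{2\nu}}n\right)^{1/(2\nu-1)}\right\}.
$$
The exponential factor is at least one. It diverges along any subsequence with $n=o((\log K)^{2\nu})$. It is at least a positive power of $K$ along any subsequence with $n=O(\log K)$.

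(3) If $a_D=0$, use that degree with $n\ge C_*D$. If every $a_D$ is positive, then for each fixed $D_1$ and every $N$,
$$
\sqrt K\,r(K,N)\ge\min\big\{\sqrt K\,a_{D_1}h_{D_1},\ \sqrt{D_1}\big\}.
$$
Letting $K\to\infty$ and then $D_1\to\infty$ shows that $\sqrt K\,R(K,n)\to\infty$ for every sequence of group sizes. ∎
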